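# Reconstruction of a Bayesian network with small random tables from the log-probabilities of unseen records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Records are drawn from an unknown discrete Bayesian network with $n$ variables, and we are told only their log-probabilities. We see neither the records nor the variables. We show that polynomially many such numbers, each given to polynomially many digits, determine the essential graph up to isomorphism and the merging of twin variables, and that the graph can be computed in time polynomial in $n$. Moreover, the algorithm finds out which records agree on each variable, or, if the variable can be recoded undetectably, on a small set containing it. We assume that the conditional probability tables have bounded size and are drawn independently with bounded densities; the algorithm then succeeds with high probability. It has two stages, and its middle result is the standard imset, with sets of records in place of sets of variables. The degree of the polynomials grows very quickly with the table size.

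## 1 Introduction

This paper is motivated by learning Bayesian networks whose variables are not given. Suppose that the joint state of $n$ discrete variables reaches us through an unknown one-to-one encoding. Since the encoding is arbitrary, the code of a state says nothing about the variables. What survives is the probability of the state. We ask whether the network can be computed from a small number of these probabilities.

The structure of a Bayesian network has two well-known unique representatives: the essential graph (Andersson et al., 1997) and the standard imset (Studený, 2005). Studený and Vomlel (2004) showed how to pass from the second to the first by repeatedly removing variables that belong to a single set of the imset. Our starting point is that the imset, unlike the graph, makes sense without variables. A set of variables can be replaced by the events that fix their values, and an event can be represented by the records that fall into it.

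Earlier work on unknown encodings needs much more information. For independent binary variables, the question goes back to the factorial codes of Barlow et al. (1989). Painsky et al. (2016) solve this case in time $O(n2^n)$ from the list of all $2^n$ probabilities. Kivva et al. (2021) allow any graph on the hidden variables. They use the weights of all joint states, the mixtures induced on subsets of the observed variables, and conditions on how hidden and observed variables are linked. W. Zhang et al. (2026) also rely on conditions on the measurement model. For continuous variables, K. Zhang et al. (2024) identify the moral graph from many distributions.

The topic of this paper is reconstruction from an exponentially small part of the list of probabilities of one distribution. For random tables of bounded size, both the length of our input and the running time are polynomial in $n$. Neither the number of children of a node nor the treewidth is restricted. The result has two readings. If one can sample encoded states and evaluate their probabilities accurately, then one can efficiently find the hidden network. And a sufficiently long and precise list of log-likelihood scores discloses the records that were scored, up to recoding. The precision matters: our input cannot be obtained from a polynomial sample by counting frequencies.

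The closest algorithmic work comes from cryptanalysis. For independent binary variables, our input is an instance of the hidden subset sum problem. Nguyen and Stern (1999) attacked this problem by lattice reduction, and Coron and Gini (2020) reached polynomial time by adding a system of quadratic equations. We borrow both ideas. With dependent variables there are two new obstacles. The quadratic system has many solutions that correspond to no variable. Also, linear relations between log-probabilities do not distinguish $a\to c\leftarrow b$ from a complete graph. We overcome both by building the standard imset level by level.

Section 2 fixes the basic concepts and Section 3 states the result. Sections 4 and 5 describe the variables that can be removed and show how to recognize them without coordinates. Section 6 contains the probability estimates and Section 7 two subroutines. The algorithm is given in Section 8, and the records are recovered in Section 9.

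## 2 Basic concepts

### 2.1 Bayesian networks

Let $G$ be an acyclic directed graph over a non-empty set $N$ of at most $n$ variables. A variable $a$ has $r_a\ge2$ values, and $r_S=\prod_{a\in S}r_a$. Elements of the joint sample space $X$ are *records* and subsets of $X$ are *events*. The *family* of $a$ is $fa(a)=\{a\}\cup pa(a)$.

A *table* for $a$ is a strictly positive conditional distribution $\theta_a(x_a\mid x_{pa(a)})$. The model $M(G)$ consists of all products $p=\prod_a\theta_a$. We write $G_W$ for the subgraph induced by $W\subseteq N$ and $p_W$ for the marginal of $p$.

The network has *table bound* $K$ if $r_{fa(a)}\le K$ for all $a$. Every family then has at most $k=\lfloor\log_2K\rfloor$ elements. If we omit the last entry of each row, a table becomes a point in a product of simplices.

Random tables are *$\varphi$-smooth* if they are independent and each has density at most $\varphi$ with respect to the uniform probability measure. Uniform tables have $\varphi=1$. Mixing arbitrary fixed tables with uniformly random ones, with weight $\rho$ on the latter, gives $\varphi\le\rho^{-K}$.

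### 2.2 Imsets

Let $\delta_S$ denote the identifier of a set $S$. Instead of the standard imset $u_G$ we use its affine image

$$w_G=\delta_N-\delta_\emptyset-u_G=\sum_{a\in N}\{\delta_{fa(a)}-\delta_{pa(a)}\}.$$

The sets $S$ with $w_G(S)\ne0$ are the *support sets*. There are at most $2n$ of them, and each lies in a family. The definition gives

$$c_G(T):=\sum_{S\supseteq T}w_G(S)=|\{a\in T:\ T\subseteq fa(a)\}|\in\{0,1\},\tag{1}$$

$$w_{G_W}=\sum_S w_G(S)\,\delta_{S\cap W}.\tag{2}$$

The function $c_G$ is the characteristic imset of Hemmecke et al. (2012). The next fact is Corollary 7.1 in (Studený, 2005).

**Lemma 1** Two acyclic directed graphs $G,H$ over $N$ are independence equivalent iff $w_G=w_H$. In that case $M(G)=M(H)$.

The values of $c_G$ on pairs and triples give the underlying graph and the immoralities. Hence the essential graph can be computed from the non-zero values of $w_G$ in polynomial time (Meek, 1995).

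### 2.3 Twins and closures

Since $c_G(\{a\})=1$, every variable lies in a support set. Two variables are *twins* if they lie in the same support sets.

To obtain the *reduced network*, take the subgraph induced by one variable from each class of twins, and give this variable the joint sample space of its class. By (2), its imset is $w_G$ with each class contracted to a point. Expanding its nodes back into complete blocks gives a graph with imset $w_G$. So the reduced network has the same model as $G$.

In the reduced network, the *closure* $cl(a)$ is the intersection of all support sets containing $a$. Draisma and Zwiernik (2017) use imsets in a related way to find the symmetries of Gaussian networks.

**Example** The running example of Studený and Vomlel (2004) is the class of the graph with arrows $e\to a$, $e\to f$, $a\to c\leftarrow b$, $a\to d\leftarrow b$ and $d\to g\leftarrow f$. Here

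$$w_G=\delta_{abc}+\delta_{abd}+\delta_{dfg}+\delta_{ae}+\delta_{ef}+\delta_b-2\delta_{ab}-\delta_{df}-\delta_e-2\delta_\emptyset .$$

There are no twins. We have $cl(c)=\{a,b,c\}$ and $cl(g)=\{d,f,g\}$, and the other five closures are singletons.

### 2.4 Cylinders and faces

The event $[x]_S=\{y\in X:y_S=x_S\}$ is an *$S$-cylinder*. It determines $S$. A function on $X$ has *degree at most $D$* if it is a sum of functions of at most $D$ variables each. An event $B$ *splits* an event $A$ if both $A\cap B$ and $A\setminus B$ are non-empty.

A *face* of $G_W$ is a subset of a family of $G_W$. Let $L_W$ be the linear span of the indicators of all $T$-cylinders, where $T$ runs through the faces. Its members have degree at most $k$, and $L_\emptyset=\{0\}$. The class of *simple events* is

$$\mathcal F_W=\{A\subseteq X:\ 1_A\in L_W\}\subseteq\mathcal F_N .$$

## 3 Main result

From now on $K$ is fixed. A *constant* depends only on $K$. A quantity is *polynomial* if it is bounded by a polynomial in $n\varphi/\varepsilon$ that depends only on $K$.

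**Theorem** For every $K\ge2$ there are a deterministic algorithm and polynomial quantities $m$ and $\beta$, computable from $n,\varphi,\varepsilon$, with the following property. Consider any network with at most $n$ variables, table bound $K$ and $\varphi$-smooth tables. Let $p$ be its distribution, let $x^1,\dots,x^m$ be independent draws from $p$, and let $0<\varepsilon<1$. The algorithm receives only $n,\varphi,\varepsilon$ and the numbers

$$\ln p(x^1),\ \dots,\ \ln p(x^m),$$

each with an arbitrary error of at most $2^{-\beta}$. With probability at least $1-\varepsilon$ over the tables and the records, it returns in polynomial time:

1. an isomorphic copy of the essential graph of the reduced network, with the number of values of each node;
2. the unlabelled collection of all sets $\{j:\ x^j_{cl(a)}=x^i_{cl(a)}\}$, where $i\le m$ and $a$ is a variable of the reduced network;
3. for each node $a$ of the copy with $cl(a)=\{a\}$, the column $(x^1_a,\dots,x^m_a)$, up to renaming the values of $a$.

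**Remark.** Closures cannot be avoided. A positive distribution lies in $M(G)$ iff $p(x)=\prod_Sp([x]_S)^{w_G(S)}$ for all $x$. Permute the values of $a$ in any way that depends on the values of $cl(a)\setminus\{a\}$. For each support set $S$, this maps $S$-cylinders to $S$-cylinders. It therefore preserves the model, and the recoded records produce the same input. Some condition on the tables is needed as well, since the uniform distribution belongs to every model.

## 4 Graphical characteristics

Fix a non-empty $W\subseteq N$. In this section, faces and support sets are those of $G_W$.

A variable $v\in W$ is *private* if the union of all faces containing $v$ is a face. We call it the *face of $v$*; it is a maximal face. A variable is a *leaf* if it lies in exactly one support set.

Let $Q$ be the set of leaves and let $F_1,\dots,F_l$ be the support sets that meet $Q$. Put $Q_j=F_j\cap Q$ and $P_j=F_j\setminus Q$. The sets $Q_j$ partition $Q$.

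**Lemma 2** The set $Q$ is non-empty, and every $v\in Q_j$ is private with face $F_j$. Moreover,

$$w_{G_W}=w_{G_{W\setminus Q}}+\sum_j\{\delta_{F_j}-\delta_{P_j}\},\tag{3}$$

and $M(G_W)$ consists exactly of the products

$$q(x_{W\setminus Q})\prod_jq_j(x_{Q_j}\mid x_{P_j}),\tag{4}$$

where $q\in M(G_{W\setminus Q})$ and the $q_j$ are arbitrary positive conditional distributions.

*Proof.* A node without children is a leaf, so $Q\neq\emptyset$. Let $v\in Q_j$. By (1), $w_{G_W}(F_j)=1$, and a set $T\ni v$ has $c_{G_W}(T)=1$ iff $T\subseteq F_j$. Hence $F_j$ is a face and contains every family that contains $v$.

Formula (3) follows from (2). Append each $Q_j$ to $G_{W\setminus Q}$ as a complete acyclic block with arrows from all of $P_j$. The resulting graph has imset (3) and model (4), so Lemma 1 applies. ∎

Start with $W=N$ and repeatedly remove all leaves of $G_W$. We call the sets obtained in this way *levels*; the last one is empty. By (4), for every level $W$ the marginal $p_W$ runs through the whole of $M(G_W)$ as the tables of $G$ vary.

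A *bundle* of $W$ is the collection of all $F_j$-cylinders contained in one $P_j$-cylinder, for some $j$. It has at least two members.

**Example** In the previous example the levels are $N$, $\{a,b,d,e,f\}$, $\{a,b,e\}$ and $\emptyset$. In the graph $a\to c\leftarrow b$ all three variables are private, but only $c$ is a leaf.

**Lemma 3** Let $v$ be private with face $F$, but not a leaf. Then there is a statement $t\perp\!\!\!\perp y\mid C$ about two variables $t,y$ that holds throughout $M(G_W)$ and satisfies $v\in\{t,y\}\cup C\subseteq F$.

*Proof.* The function $c_{G_W}$ vanishes on the sets that contain $v$ and are not contained in $F$. If it were equal to $1$ on all other sets containing $v$, Möbius inversion would show that $v$ is a leaf. So $c_{G_W}(T)=0$ for some $T$ with $v\in T\subseteq F$. Fix a topological order and let $t$ be the last element of $T$.

Suppose $v\in fa(t)$. Then $fa(t)\subseteq F$. By (1) there is $y\in T\setminus fa(t)$, and we take $t\perp\!\!\!\perp y\mid pa(t)$.

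Suppose $v\notin fa(t)$. Let $C$ consist of the elements of $F\setminus\{v\}$ that precede $t$. In the marginal on $t$ and its predecessors, all factors involving $v$ depend only on $C\cup\{v\}$. Hence $t\perp\!\!\!\perp v\mid C$. ∎

## 5 Simple events

### 5.1 Number of simple events

**Lemma 4** Suppose that all table entries are at least $\eta$. Then every non-zero function $f$ of degree at most $D$ satisfies $p(f\ne0)\ge\eta^D$.

*Proof.* We use induction on $D$. Constant functions are clear. Otherwise, let $a$ be the last variable, in a topological order, on which $f$ depends. For some two values of $a$, the difference $g$ of the corresponding restrictions of $f$ is non-zero. It has degree at most $D-1$ and depends only on earlier variables. Given values of the earlier variables with $g\ne0$, at least one value of $a$ makes $f\neq0$. Thus $p(f\ne0)\ge\eta\,p(g\ne0)$. ∎

The next proof is the argument of Nisan and Szegedy (1994), adapted to non-binary variables.

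**Lemma 5** A simple event depends on at most $J=kK^k$ variables. In particular, $|\mathcal F_N|$ is polynomial.

*Proof.* Let $f$ be its indicator. Under the uniform distribution, the orthogonal decomposition of $f$ into interactions gives

$$\sum_a\mathrm E\,\mathrm{Var}(f\mid x_{N\setminus\{a\}})\le k\,\mathrm{Var}f\le k/4 .$$

If $f$ depends on $a$, some difference of two restrictions in $a$ is non-zero and has degree at most $k-1$. By Lemma 4 it is non-zero with probability at least $K^{1-k}$. In that case the conditional variance is at least $1/(2K)$. So $a$ contributes at least $K^{-k}/2$ to the sum. ∎

### 5.2 Parallel events

Let $W$ be a non-empty level. Two distinct non-empty events $A,A'\in\mathcal F_W$ are *parallel* if the following two conditions hold:

- an event $B\in\mathcal F_W$ splits $A$ iff it splits $A'$;
- there is a linear functional $\lambda=\lambda_{A,A'}$ on $L_W$ such that, for $B\in\mathcal F_W$, we have $\lambda(1_B)=0$ if $B$ splits $A$, and $\lambda(1_B)=1_B(A')-1_B(A)$ otherwise.

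Here $1_B(A)$ is the constant value of $1_B$ on $A$. The functional is unique, since the indicators of simple events span $L_W$. Note that the definition does not mention variables.

**Lemma 6** Distinct non-empty events $A,A'\in\mathcal F_W$ are parallel iff they are $F$-cylinders, for a maximal face $F$, that differ only in private variables. In that case, let $\pi:A\to A'$ be the bijection that overwrites these variables. Then

$$f(\pi x)-f(x)=\lambda_{A,A'}(f)\qquad\text{for all } f\in L_W,\ x\in A.\tag{5}$$

*Proof.* Let $A,A'$ be such cylinders. A face either contains no overwritten variable or lies in $F$. Hence, for $f\in L_W$, the left side of (5) is a constant $\lambda(f)$. If $B$ splits $A$, then both $0+\lambda(1_B)$ and $1+\lambda(1_B)$ lie in $\{0,1\}$. So $\lambda(1_B)=0$ and $B$ splits $A'$. Otherwise $1_B$ is constant on both events. Thus they are parallel.

Conversely, let $A,A'$ be parallel. Neither splits the other, so they are disjoint and $\lambda(1_A)=-1$. Hence $\lambda(1_B)\ne0$ for some cylinder $B$ of a face $T$. This cylinder contains one of the two events and misses the other. By the first condition, a variable of $W$ is constant on $A$ iff it is constant on $A'$. Therefore some $v\in T$ takes different constant values on $A$ and on $A'$.

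Let $v\in W$ be any variable with this property. Let $F$ be the union of the faces containing $v$, and let $x\in A$. For each face $T'\ni v$, the cylinder $[x]_{T'}$ misses $A'$. So it does not split $A$, and it contains $A$. Thus $A\subseteq[x]_F$.

A *mixed difference* over a set $U$ is obtained by taking a difference between two values of each variable of $U$. If $U$ is not a face, it annihilates $L_W$. A mixed difference of $1_A$ over $F$ with a corner at $x$ equals $\pm1$. So $F$ is a face, $v$ is private and $F$ is maximal. For $a\notin F$, the mixed differences of $1_A$ over $F\cup\{a\}$ vanish. This says that $1_A$ does not depend on $a$ within $[x]_F$. Hence $A=[x]_F$.

By symmetry, $A'$ is an $F$-cylinder too. The argument applies to every variable in which they differ, so all these variables are private. ∎

### 5.3 Tests

Any two members of a bundle are parallel. To exclude the other parallel pairs we use probabilities. A *test* for a parallel pair $(A,A')$ is a quadruple of disjoint non-empty events $B_1,\dots,B_4\in\mathcal F_W$ such that $A\subseteq B_1$, $A'\cap B_1=\emptyset$, and no $B_i$ splits $A'$. Its *value* under a distribution $q$ is

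$$g(q)=q(B_1)q(B_4)-q(B_2)q(B_3).$$

We need the inequality of Brudnyi and Ganzburg (1973). If $V\subseteq\mathbb R^d$ is a convex body and $g$ is a non-zero polynomial of degree at most $e$, where $e\geq1$, then

$$\frac{\mathrm{vol}\{z\in V:\ |g(z)|\le\rho\}}{\mathrm{vol}\,V}\le4d\left(\frac{\rho}{\sup_V|g|}\right)^{1/e}.\tag{6}$$

**Lemma 7** Let $A,A'$ be parallel.

(a) If they are not in the same bundle, some test has $g(p)=0$ for all choices of the tables.

(b) If they are in the same bundle, every test satisfies $\Pr(|g(p)|\le\rho)\le C_0\varphi^{C_0}\rho^{1/C_0}$ for $0<\rho<1$, where $C_0$ is a constant.

*Proof.* (a) By Lemmas 2 and 6, the events are $F$-cylinders that differ in a private variable $v$ which is not a leaf. Take the statement from Lemma 3 and $x\in A$. Put $B_1=[x]_{\{t,y\}\cup C}$. Obtain $B_2,B_3,B_4$ from $B_1$ by changing the value of $t$, of $y$, and of both, to fixed other values. This is a test, and its value vanishes because $p_W\in M(G_W)$.

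(b) Let $A,A'$ be $F_j$-cylinders. Let $U\subseteq W$ consist of $F_j$ and the variables on which the $B_i$ depend. By Lemma 5, $|U|\le k+4J$. For $|z|<1$, define a distribution on the variables $U$ by

$$q_z=r_U^{-1}\{1+z(1_A-1_{A'})\}.$$

By (2), the variables of $Q_j$ are leaves of $G_U$ with support set $F_j$. Hence $q_z\in M(G_U)$, by Lemma 2 applied to $U$.

The polynomial $z\mapsto g(q_z)$ is not zero. Indeed, its quadratic coefficient is negative if $A'\subseteq B_4$, and its linear coefficient is positive otherwise. As $r_U$ is bounded by a constant, only finitely many such polynomials occur. So $\sup_z|g(q_z)|$ is at least a positive constant.

Now fix the tables of all variables outside $U$ arbitrarily. Then $g(p)$ is a polynomial of degree at most $2|U|$ in at most $K|U|$ remaining coordinates. If the tables of $U$ ignore all parents outside $U$, they can be chosen so that $p_U=q_z$. The supremum of $|g(p)|$ is therefore at least the same constant. Apply (6), and note that the tables of $U$ have joint density at most $\varphi^{|U|}$. ∎

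## 6 Typical tables and records

Put $h=k(k+1)$ and $D=k(h+J)$. Let $\hat p$ be the empirical distribution of the records, and let $H=(2m)^m$.

**Lemma 8** One can choose $m$ and $\tau,\sigma>0$, with $m$, $1/\tau$ and $\ln(1/\sigma)$ polynomial, so that the following conditions hold together with probability at least $1-\varepsilon$.

**(T1)** No non-zero function of degree at most $D$ vanishes at all records $x^i$.

**(T2)** At every level, two parallel events are in the same bundle iff all their tests have $|g(\hat p)|>\tau$.

**(T3)** Let $W$ be a level and let $\gamma\in\mathbb Z^m$ have norm at most $H$. If $|\sum_i\gamma_i\ln p_W(x^i)|\le\sigma$, then $\sum_i\gamma_if(x^i)=0$ for all $f\in L_W$.

*Proof.* We exclude five events, each of probability at most $\varepsilon/5$.

*Condition (T1).* There are at most $nK$ table entries, and each is below $\eta$ with probability at most $\varphi K\eta$. So we may assume that all entries are at least $\eta=\varepsilon/(5\varphi nK^2)$.

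The functions of degree at most $D$ form a space of dimension at most $(nK+1)^D$. Consider the subspace of those that vanish at the records drawn so far. As long as it is non-zero, the next record lowers its dimension with probability at least $\eta^D$, by Lemma 4. By Markov's inequality, $m\ge5(nK+1)^D\eta^{-D}/\varepsilon$ records suffice.

*Condition (T2).* The levels, parallel pairs and tests do not depend on the tables, and their number is polynomial. By Lemma 7(b), we can choose $\tau$ so that, outside an event of probability $\varepsilon/5$, all tests of pairs from a common bundle have $|g(p)|>2\tau$.

By Hoeffding's inequality, for a large enough polynomial $m$ we may assume that $|\hat p(B)-p(B)|\le\tau/4$ for all $B\in\mathcal F_N$. Then $|g(\hat p)-g(p)|\le\tau$ for every test. Together with Lemma 7(a), this gives (T2). Now $m$ is fixed.

*Condition (T3).* Fix a level $W$, an arbitrary tuple $(x^i)\in X^m$, and a vector $\gamma$ whose functional $f\mapsto\sum_i\gamma_if(x^i)$ is not zero on $L_W$. Regard

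$$\psi=\sum_i\gamma_i\ln p_W(x^i)$$

as a function of the $d\le nK$ coordinates of the tables of $G$. These range over the interior of a polytope $V$ with $[0,1/K]^d\subseteq V\subseteq[0,1]^d$.

The function $\psi$ is not constant. To see this, recall that $p_W$ runs through $M(G_W)$. In terms of tables of $G_W$, the function $\psi$ is a linear combination of logarithms of their entries, with some coefficient non-zero. Let that entry tend to zero while all others stay away from zero.

Choose a coordinate $z$ such that $\partial\psi/\partial z$ is not identically zero. Each $p_W(x^i)$ is an integer polynomial of degree at most $n$ with values in $(0,1]$. Hence

$$g=\frac{\partial\psi}{\partial z}\prod_ip_W(x^i)$$

is a non-zero integer polynomial of degree at most $e=mn$, and $|\partial\psi/\partial z|\ge|g|$. It is non-zero at some point of the grid $\{0,\frac1{Ke},\dots,\frac e{Ke}\}^d$. So $\sup_V|g|\ge(Ke)^{-e}$.

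On a segment in the direction $z$, either $g$ vanishes identically or $\psi$ has at most $e+1$ intervals of monotonicity. So the points of the segment with $|\psi|\le\sigma$ and $|g|>\rho$ have total length at most $2(e+1)\sigma/\rho$. Fubini's theorem and (6) give

$$\Pr(|\psi|\le\sigma)\le\varphi^n\left\{4dKe\,\rho^{1/e}+2K^d(e+1)\sigma/\rho\right\}.$$

There are at most $nK^{nm}(2H+1)^m$ choices of $W$, $(x^i)$ and $\gamma$. The logarithm of this number is polynomial. So we can choose first $\rho$ and then $\sigma$, with $\ln(1/\sigma)$ polynomial, to make the union bound at most $\varepsilon/5$. Since the bound covers all tuples, it does not matter that the actual records depend on the tables. ∎

From now on we assume (T1)–(T3). The algorithm represents a function $f$ by the vector $(f(x^i))_{i\le m}$, and an event by a set of indices. By (T1), an identity between functions of degree at most $D$ holds iff it holds for these vectors. In particular, inclusion, disjointness and splitting of simple events can be decided.

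## 7 Two subroutines

### 7.1 From numbers to the linear space

This step is the orthogonal lattice method of Nguyen and Stern (1999). Its analysis by a union bound, as in (T3), follows Frieze (1986).

**Lemma 9** Let $W$ be a level and let $\ell_i=\ln p_W(x^i)$. Given the numbers $\ell_i$ with error at most $1/(2R)$, where $R=\lceil2mH/\sigma\rceil$, one can compute $L_W$ in polynomial time.

*Proof.* Let $\Lambda\subseteq\mathbb R^m$ be the orthogonal complement of $L_W$. It is the kernel of a zero-one matrix. By Cramer's rule it is spanned by integer vectors of norm at most $m^m$. The vector $\ell$ lies in $L_W$.

Compute integers $z_i$ with $|z_i-R\ell_i|\le1$, and consider the lattice of vectors $(\gamma,\sum_i\gamma_iz_i)$, $\gamma\in\mathbb Z^m$. The above spanning vectors give lattice vectors of norm at most $\sqrt{m+1}\,m^m$.

The algorithm of Lenstra et al. (1982) finds, in polynomial time, a basis $v_1,\dots,v_m$ whose Gram–Schmidt vectors satisfy $|v_i|^2\le2^{j-1}|v_j^*|^2$ for $i\le j$. A lattice vector whose last non-zero coefficient is at $v_j$ has norm at least $|v_j^*|$. Hence it is a combination of basis vectors that are at most $2^{m/2}$ times as long as itself.

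Keep the basis vectors of norm at most $H$. Since $2^{m/2}\sqrt{m+1}\,m^m\le H$, the span of their $\gamma$-parts contains $\Lambda$. Each of them satisfies $R|\sum_i\gamma_i\ell_i|\le2mH$, and so has $\gamma\in\Lambda$ by (T3). This gives $\Lambda$, and hence $L_W$. ∎

### 7.2 From the linear space to its events

We must solve $f^2=f$ in $L_W$. We linearize this system in the manner of Sherali and Adams (1990) and extract the solutions as common eigenvectors, as in (Möller and Stetter, 1995). What has to be shown is that a constant order of linearization is enough.

**Lemma 10** Given $L_W$, where $W\neq\emptyset$, one can list $\mathcal F_W$ in polynomial time.

*Proof.* Put $s=K^J$ and $s'=K^{k(s+1)}+1$. Consider real functions $\mu$ on the subsets $I\subseteq\{1,\dots,m\}$ of size at most $s'$ such that

$$\big(\mu(I\cup\{i\})\big)_{i\le m}\in L_W\qquad\text{whenever }|I|<s'.\tag{7}$$

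This is a linear system of polynomial size. Every $A\in\mathcal F_W$ gives a solution $\mu_A$, where $\mu_A(I)=1$ if $I\subseteq A$ and $\mu_A(I)=0$ otherwise.

*Step 1: a solution extends to subsets of $X$.* For $1\le j\le s'$, the symmetric array $t_j(i_1,\dots,i_j)=\mu(\{i_1,\dots,i_j\})$ lies in $L_W$ in each argument. So it extends uniquely to a symmetric function in $L_W^{\otimes j}$ on $X^j$.

The identity $t_j(x,x,y,\dots)=t_{j-1}(x,y,\dots)$ holds at the records and has degree at most $2k$ in each argument. By (T1), applied to one argument at a time, it holds everywhere. Thus $\mu$ extends to the subsets of $X$ of size at most $s'$, and $x\mapsto\mu(I\cup\{x\})$ lies in $L_W$ for $|I|<s'$.

*Step 2: on sets of size at most $s+1$, every solution is a linear combination of the $\mu_A$.* Fix a base value for each variable. Let $\rho_U:X\to X$ reset all variables outside $U$ to their base values, and let $Y_U$ be its image. Suppose $|U|\le k(s+1)$, so that $|Y_U|<s'$. For $B\subseteq Y_U$ put

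$$\alpha(B)=\sum_{B\subseteq I\subseteq Y_U}(-1)^{|I\setminus B|}\mu(I),\qquad f_B(x)=\sum_{B\subseteq I\subseteq Y_U}(-1)^{|I\setminus B|}\mu(I\cup\{x\}).$$

The function $f_B\in L_W$ equals $\alpha(B)$ on $B$ and vanishes on $Y_U\setminus B$. The space $L_W$ is closed under composition with $\rho_U$. So $\alpha(B)\ne0$ implies $\rho_U^{-1}B\in\mathcal F_W$. By Möbius inversion,

$$\mu(\rho_UI)=\sum_{B\subseteq Y_U}\alpha(B)\,\mu_{\rho_U^{-1}B}(I).\tag{8}$$

Define $\Delta_T\mu(I)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\mu(\rho_UI)$. Then $\mu=\sum_{T\subseteq N}\Delta_T\mu$. The function $t_j$ is a sum of products, each involving at most $jk$ variables of $N$ in all its arguments together. Hence $\Delta_T\mu(I)=0$ if $|I|\le s+1$ and $|T|>k(s+1)$. The remaining terms are combinations of the functions (8).

*Step 3: the $\mu_A$ are linearly independent on sets of size at most $s$.* Suppose $\sum_Az_A\mu_A=0$ on all index sets of this size. By Step 1, the same holds on subsets of $X$. Among the events with $z_A\ne0$, choose $A_0$ for which the set $U$ of variables it depends on is inclusion-maximal.

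Apply $\Delta_U$. This annihilates $\mu_A$ unless $A$ depends on all variables of $U$, and hence on exactly these. For such $A$, the function $\Delta_U\mu_A$ is $\mu_A$ plus terms $\pm\mu_B$, where $B$ depends on a proper subset of $U$.

We obtain a relation between functions $\mu_B$ of events that depend only on $U$, in which $\mu_{A_0}$ has coefficient $z_{A_0}$. These events have distinct traces on $Y_U$, and $|Y_U|\le s$ by Lemma 5. On the subsets of $Y_U$ their functions $\mu_B$ are independent, because the inclusion matrix is triangular. This is a contradiction.

*Step 4: extraction.* Solve (7) and restrict the solutions to sets of size at most $s+1$. By Steps 2 and 3, the resulting space has basis $\{\mu_A\}$, and its members are determined by their values on sets of size at most $s$. So for each $i$ the rule

$$(E_i\mu)(I)=\mu(I\cup\{i\}),\qquad|I|\le s,$$

defines a computable linear operator on this space. It satisfies $E_i\mu_A=1_A(x^i)\,\mu_A$.

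Split the space successively into eigenspaces of $E_1,\dots,E_m$, discarding zero subspaces. There are never more than $|\mathcal F_W|$ pieces. The resulting sequences of eigenvalues are exactly the indicator vectors of the simple events. ∎

## 8 Reconstruction algorithm

### 8.1 The first stage

The *event imset* $\tilde w$ assigns the value $w_G(S)$ to every $S$-cylinder, and zero to all other events. It is essentially the minimal Horn matrix of the model in the sense of Duarte et al. (2021). The first stage, described in Table 1, computes it.

**Table 1: The first stage.**

*Input:* approximations of $\ell_i=\ln p(x^i)$, $i=1,\dots,m$.
*Output:* the event imset $\tilde w$.

| Line | Operation |
|---|---|
| 1 | $\tilde w:=0$ |
| 2 | compute the space $L$ from $\ell$ (Lemma 9); **if** $L=\{0\}$ **then return** $\tilde w$ |
| 3 | list the simple events of $L$ (Lemma 10) |
| 4 | find the parallel pairs and their functionals $\lambda_{A,A'}$; put $\lambda_{A,A}:=0$ |
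| 5 | keep the pairs whose tests all have $\lvert g(\hat p)\rvert>\tau$, and group them into bundles |
| 6 | **for** every bundle $\mathcal B$ **do** $\tilde w:=\tilde w+\sum_{A\in\mathcal B}\delta_A-\delta_{\bigcup\mathcal B}$ |
| 7 | **for** all $i$ simultaneously **do** $\ell_i:=\ell_i+\sum_{(\mathcal B,A):\,x^i\in A\in\mathcal B}\ln\sum_{A'\in\mathcal B}\exp\lambda_{A,A'}(\ell)$ |
| 8 | **goto** 2 |

**Lemma 11** For a suitable polynomial $\beta$, the first stage returns the event imset in polynomial time.

*Proof.* We show that the passes run through the levels $W$, with $\ell_i=\ln p_W(x^i)$ at the start of each pass. Given this for one pass, Lemmas 9 and 10 and (T2) show that lines 2–5 find exactly the bundles of $W$.

Write $p_W$ in the form (4). If $x^i\in A$ and $A$ belongs to a bundle of $F_j$-cylinders, then (5) gives

$$\sum_{A'\in\mathcal B}\exp\lambda_{A,A'}(\ell)=\frac1{q_j(x^i_{Q_j}\mid x^i_{P_j})}.$$

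For each $j$ there is exactly one such pair $(\mathcal B,A)$. So line 7 produces $\ln p_{W\setminus Q}(x^i)$. After at most $n$ passes we reach $W=\emptyset$ and stop. By (3), the contributions of line 6 add up to the event imset.

Only line 7 is inexact. Each $\lambda_{A,A'}$ takes the values $0,\pm1$ on zero-one vectors that span $L_W$. By Cramer's rule, we can extend it to $\mathbb R^m$ with coefficients of absolute value at most $m^m$. The logarithm of a sum of exponentials is 1-Lipschitz in the maximum norm. Thus, allowing for rounding, one pass multiplies the error bound by at most $2+nm^{m+1}$. It suffices to take $\beta\ge\log_2(2R)+n\log_2(2+nm^{m+1})$. ∎

### 8.2 The second stage

To turn events into sets of variables we need their sizes. These are not visible directly, because the records were not drawn uniformly.

Let $\mathcal Z$ be the span of all functions

$$1_{B_1}\cdots1_{B_j}\,(1_A-1_{A'}),\qquad 0\le j\le h,$$

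where $A,A'$ belong to one bundle of some level $W$, and $B_1,\dots,B_j\in\mathcal F_W$ satisfy $\lambda_{A,A'}(1_{B_i})=0$. These polynomially many functions have degree at most $D$ and are available after the first stage.

**Lemma 12** If $f$ has degree at most $h$, then its mean under the uniform distribution is the only constant $z$ with $f-z\in\mathcal Z$.

*Proof.* By (5), the bijection $\pi:A\to A'$ preserves membership in each $B_i$. So all members of $\mathcal Z$ have mean zero, which gives uniqueness.

It remains to show that $1_{[x]_U}-1/r_U\in\mathcal Z$ for $|U|\le h$. We use induction on $|U|$, the empty set being trivial. Let $W$ be the last level containing $U$. Then some $v\in U$ is a leaf of $G_W$.

The difference of the indicators of two values of $v$ is a sum of terms $1_A-1_{A'}$, where $A,A'$ lie in one bundle and differ only in $v$. For $a\in U\setminus\{v\}$, the indicator of $[x]_{\{a\}}$ is annihilated by $\lambda_{A,A'}$. Multiplying by these indicators and averaging over the second value of $v$ gives

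$$1_{[x]_U}-r_v^{-1}\,1_{[x]_{U\setminus\{v\}}}\in\mathcal Z .$$

The induction hypothesis finishes the proof. ∎

*Proof of part 1 of the Theorem.* Choose a record $x=x^i$ and list the events $A_1,\dots,A_l$ that contain it and have $\tilde w\ne0$. They are the cylinders $[x]_{S_1},\dots,[x]_{S_l}$ of the unknown support sets, and $w_G(S_j)=\tilde w(A_j)$.

If $U$ is a union of at most $k+1$ support sets, then $[x]_U$ is the intersection of the corresponding events. Its mean is $1/r_U$, which we compute by Lemma 12. The function $U\mapsto\ln r_U$ is additive. So inclusion–exclusion gives $r_E$ for every cell $E\subseteq U$ of the Venn diagram of these sets; Kivva et al. (2021) use the same device. The cell is empty iff $r_E=1$.

For each $S_j\neq\emptyset$, start with the one-block partition of $S_j$. Go through all support sets and refine the partition by each set that splits one of its blocks. At most $k-1$ sets cause a refinement, so every question concerns at most $k+1$ sets.

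The final blocks are the classes of twins contained in $S_j$. For each block we know its number of values and the list of support sets containing it. Blocks arising from different $S_j$ coincide iff their lists do. Thus we know the variables of the reduced network, their numbers of values, and its imset. The essential graph is then obtained as in Section 2.2. ∎

Every record yields its own copy of the graph. We output the copy obtained from $x^1$.

## 9 Reconstruction of the records

In this section we work in the reduced network. Write $v\preceq a$ if $v\in cl(a)$. This is a partial order, because there are no twins. A set is *closed* if it contains the closures of its elements.

Let $U_a$ be the union of the support sets that do not contain $a$. Equivalently, $U_a=\{v:\ a\not\preceq v\}$. For an event $B$ and $x\in B$ put

$$C_B(x)=\{a:\ [x]_{U_a}\not\subseteq B\}.$$

This set is closed, since $v\preceq a$ implies $U_v\subseteq U_a$. The next proof uses the equality case of an entropy inequality of the type studied by Han (1978).

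**Lemma 13** A non-empty event $B$ is a cylinder of a closed set iff $|B|/|X|=1/r_{C_B(x)}$ for all $x\in B$. In that case $B=[x]_{C_B(x)}$.

*Proof.* Let $B=[x]_C$ with $C$ closed. Then $[x]_{U_a}\subseteq B$ iff $C\subseteq U_a$, which holds iff $a\notin C$. So $C_B(x)=C$, and the condition holds.

Conversely, assume the condition. Fix $x\in B$, and order the variables by a linear extension of $\preceq$ that begins with $C=C_B(x)$. The predecessors of $a$ lie in $U_a$. Let $Y$ be uniform on $B$ and let $\mathrm H$ denote entropy. Then

$$\ln|B|=\sum_a\mathrm H(Y_a\mid Y_{<a})\ \ge\ \sum_a\mathrm H(Y_a\mid Y_{U_a})\ \ge\ \sum_a\Pr\big(a\notin C_B(Y)\big)\ln r_a=\ln|B| .$$

The second inequality holds because $Y_a$ is uniform given $Y_{U_a}$ whenever $a\notin C_B(Y)$. The last equality is the assumption.

So both inequalities are equalities term by term. The first says that $Y_a$ has the same conditional distribution given $Y_{<a}$ as given $Y_{U_a}$. The second says that this distribution is a point mass whenever $a\in C_B(Y)$.

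Hence, for $a\in C$, the equality $Y_{<a}=x_{<a}$ forces $Y_a=x_a$. By induction $Y_C=x_C$, that is, $B\subseteq[x]_C$. The two events have the same size, so they coincide. ∎

*Proof of parts 2 and 3 of the Theorem.* Let $B\in\mathcal F_N$ be non-empty. Lemma 12 gives $|B|/|X|$.

For each record $x^i\in B$ we compute $C_B(x^i)$ in the copy of the graph belonging to $x^i$. By Lemma 5, the inclusion $[x^i]_{U_a}\subseteq B$ holds iff $B$ contains an intersection of at most $J$ cylinders $[x^i]_S$ of support sets $S\not\ni a$. This can be decided by (T1).

The set $C_B(x)$ depends only on the values that $x$ gives to the at most $J$ original variables on which $B$ depends. By (T1), all configurations of these variables occur among the records. So it is enough to check the condition of Lemma 13 at the records.

In this way we find all simple events that are cylinders of closed sets, together with these sets. Each $cl(a)$ is closed and lies in a support set, so its cylinders are simple. This proves part 2.

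Among the events found, those with $|C_B(x)|=1$ are the one-variable cylinders of the variables with $cl(a)=\{a\}$. Two different such cylinders belong to the same variable iff they are disjoint. The one that contains $x^1$ identifies the corresponding node of the output graph. This proves part 3. ∎

## Conclusions

For random tables of bounded size, the standard imset can be computed before any variable is known, from polynomially many accurate log-probabilities. The variables and the essential graph are then read off from it.

The algorithm is not practical as it stands. The order $s'$ in Lemma 10 is a very large constant, and the precision far exceeds that of ordinary floating-point numbers. It remains open how many digits are really necessary, and whether the running time can be made polynomial in the table bound as well.
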